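# The Exact Rate of Information Loss in Budget-Limited Maximum Entropy Markets

Claude

*Autonomous unpublished manuscript*

In a maximum entropy prediction market, budgets bound the damage a malicious trader can do, but they also hold back informed traders. For every such market on a finite outcome space, we determine the worst-case information loss of the best trading rule, up to constants that depend on the market. The answer is governed by an index $r\ge1$, computed from the payoffs by finitely many linear programs. Fix the initial budget and consider $T$ rounds. If $r=1$, the loss is bounded. If $r>1$, the loss from a trader who knows the true expected payoffs is $\Theta(T^{\gamma}(\log T)^{1-\gamma})$, where $\gamma=(r-1)/(2r-1)$. It is still $\Theta(\log T\log\log T)$ when the outcome distribution lies in the market's exponential family and she knows it exactly. Every exponent in $[0,1/2)$ occurs, and the market on the finishing positions of $n\ge3$ candidates has $\gamma=(n-2)/(2n-2)$. Finally, an incomplete market on binary events that lists all parlays with up to $\ell$ legs has $\gamma\ge1/2-2^{-\ell}$, whatever else it lists.

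Categories and Subject Descriptors: J.4 [**Social and Behavioral Sciences**]: Economics; I.2.6 [**Artificial Intelligence**]: Learning

General Terms: Economics, Theory

Additional Key Words and Phrases: Exponential Families, Budget Constraints, Lower Bounds, Combinatorial Markets

## 1. INTRODUCTION

This paper has two aims. The first is to measure how much information a maximum entropy market must give up in order to bound manipulation. The second is to show that a designer cannot in general avoid this loss by listing more securities.

Abernethy, Kutty, Lahaie, and Sami [2014] study repeated markets whose cost function is the log-partition function of an exponential family. They prove that a malicious trader's myopic damage is at most her initial budget (their Theorem 5.3), and that an informative trader expects a profit in each round (their Theorem 5.5). They suggest that informative traders therefore outgrow their budget limits. We ask how strong a guarantee of this kind can be, over all rules that keep the damage bound.

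Consider a market on the positions of three candidates, in which one ranking is nearly certain. Suppose it gives probability of order $\epsilon$ to each transposition of that ranking, and of order $\epsilon^{3/2}$ to the two rotations. Another distribution with the same prices gives the rotations probability of order $\epsilon$. A trader who corrects the prices by $\epsilon^{3/2}$ in favor of one rotation contributes information of order $\epsilon^{3/2}$ per round. Yet under the second distribution it takes about $T=\epsilon^{-2}$ rounds to tell her from an impostor. By then, information of order $T^{1/4}$ has been lost.

Theorem 3.1 shows that on finite outcome spaces this kind of obstruction determines the optimal rate, including logarithmic factors and the dependence on the budget. Its upper bound rests on a Hölder inequality for the maximum entropy projection (Theorem 4.3). Theorem 7.1 gives a lower bound for all incomplete parlay markets at once.

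*Earlier work.* The trade-off between damage and information loss was introduced by Resnick and Sami [2007; 2008]. For binary predictions they proved upper and lower bounds that are logarithmic in the number of fake identities and independent of $T$. Our budget constraint is that of Fortnow and Sami [2012]. Devanur et al. [2015] characterize optimal single-round trades under it.

In online learning, our problem is prediction with two experts, with bounded regret required against one of them. For general bounded losses, regret $O(\sqrt{T\log T})$ against the other is achievable [Kapralov and Panigrahy 2011]; see also Even-Dar et al. [2008]. For mixable losses, both regrets can be bounded [Vovk 1998]. Our case $r=1$ is an instance of this, and we treat it by the curvature comparison of van Erven et al. [2012]. The new rates are those for $r>1$.

Intermediate exponents are known to arise when a Bernstein condition is assumed on the data [Koolen et al. 2016]. Here the exponent is determined by the securities, and we prove it optimal for each market. Hazan et al. [2014] and Marsden et al. [2021] prove polynomial lower bounds for predictors confined to a misspecified regression model. Straszak and Vishnoi [2019] study the stability of maximum entropy distributions in total variation.

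## 2. NOTATION AND DEFINITIONS

### 2.1. The Market

Let $\mathcal X$ be a finite outcome space, $\nu$ a positive base measure, and $\phi:\mathcal X\to\mathbf R^d$ a nonconstant payoff vector. Let $\mathcal F$ be the linear span of $1,\phi_1,\dots,\phi_d$. After discarding redundant securities, these functions are linearly independent. The market is *complete* if $\mathcal F=\mathbf R^{\mathcal X}$.

The cost function is $C(\theta)=\log\sum_x\nu(x)e^{\langle\theta,\phi(x)\rangle}$. We identify the share vector $\theta$ with the distribution $\nu e^{\langle\theta,\phi\rangle-C(\theta)}$, and write $\mathcal E$ for the family of these distributions. Moving the market from $u$ to $q$ earns $\log(q(x)/u(x))$ on outcome $x$.

For each strictly positive distribution $Q$ there is a unique $\hat Q\in\mathcal E$ with the same expected payoffs, and it depends smoothly on $Q$ [Wainwright and Jordan 2008]. This is the *maximum entropy projection* of $Q$. Logarithms of ratios of members of $\mathcal E$ lie in $\mathcal F$, so

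$$\mathbf E_Q\log(\hat Q/q)=\mathrm{KL}(\hat Q\|q)\le \mathrm{KL}(Q\|q)\qquad(q\in\mathcal E).\tag{1}$$

We write $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, and use the standard bounds $H^2\le\mathrm{KL}\le\chi^2$ and $H^2(p,q)\le\|p-q\|_1$. The letters $c,K$ denote positive constants that depend only on $(\mathcal X,\phi,\nu)$ and may change from line to line. The same dependence is allowed in $\asymp$.

### 2.2. Budget-limited Trading

In round $t$, an *environment* chooses three things as a function of past outcomes: the state $u_t\in\mathcal E$ that the trader finds, her belief $v_t\in\mathcal E$, and the strictly positive law $Q_t$ of the outcome $x_t$. A *rule*, possibly randomized, sees $u_t$, $v_t$ and the past, and moves the market to some $q_t\in\mathcal E$. It may represent the trader's own strategy or a limit imposed by the market maker. The budget and the *information loss* are

$$B_t=\alpha+\sum_{i\le t}\log\frac{q_i(x_i)}{u_i(x_i)},\qquad L_T=\sum_{t\le T}\log\frac{v_t(x_t)}{q_t(x_t)}.$$

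A rule is *solvent* if $B_t\ge0$ always. This is exactly the requirement that myopic damage never exceed $\alpha$. It is *weakly solvent* if $\mathbf E B_T\ge0$ in every environment with $\hat Q_t=u_t$ for all $t$, that is, whenever the incoming prices are already correct.

The trader is *mean-informed* if $\hat Q_t=v_t$ for all $t$, and *fully informed* if $Q_t=v_t$ for all $t$. In both cases $\mathbf EL_T=\sum_t\mathbf E\,\mathrm{KL}(v_t\|q_t)$. Define $\mathcal L_{\rm mean}(T,\alpha)$ and $\mathcal L_{\rm full}(T,\alpha)$ as the infimum over solvent rules of the supremum of $\mathbf EL_T$ over the respective environments. Rules may depend on $T$ and $\alpha$.

*Remark.* Suppose the vectors $\phi(x)$ are distinct extreme points, as in ranking and parlay markets. Then the closure of $\mathcal E$ contains all point masses, so every positive $Q$ is a finite mixture of members of $\mathcal E$. A mean-informed trader is then a Bayesian with a correct prior on the parameter of $\mathcal E$ in each round.

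### 2.3. The Index of a Market

A *face* is the zero set of a nonnegative function in $\mathcal F$. For $S\subseteq\mathcal X$, let $\operatorname{face}(S)$ be the smallest face containing $S$. Let $\operatorname{span}(S)$ be the set of outcomes at which every $f\in\mathcal F$ that vanishes on $S$ also vanishes. We use two elementary facts.

- **(F1)** If $S\neq\emptyset$, some distribution with support exactly $\operatorname{face}(S)$ has the same expected payoffs as the uniform distribution on $S$. Indeed, the barycenter of $\phi(S)$ lies in the relative interior of the corresponding face of the payoff polytope.
- **(F2)** If $x\in\operatorname{span}(S)$, then $|f(x)|\le K\max_S|f|$ for all $f\in\mathcal F$. Indeed, $f(x)$ is a fixed linear combination of the values on $S$.

*Definition 2.1.* A pair $(h,b)$, with $h\in\mathcal F$ and $h\ge0$, is a *witness* if

$$\operatorname{face}\{h\le1\}\not\subseteq\operatorname{span}\{h<b\}.$$

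The *index* $r$ is the largest $b$ occurring in a witness. The *exponent* is $\gamma=(r-1)/(2r-1)$.

The constant function $h=1$ shows that $r\ge1$. To see that the maximum exists, fix $S,U$ with $\operatorname{face}(S)\not\subseteq\operatorname{span}(U)$. Maximize $b$ subject to $h\ge0$, $h\le1$ on $S$, and $h\ge b$ off $U$. This linear program is bounded, because (F1) bounds $h$ on $\operatorname{face}(S)$, which is not contained in $U$. The index is the largest of these finitely many values. It does not depend on $\nu$.

In a witness with $b>1$, the set $\{h\le1\}$ is not a face, since it lies in $\{h<b\}$. In particular, complete markets have $r=1$. If $r>1$, a witness $(h,r)$ has $m=\min h=0$. For $m=1$ would make $\{h\le1\}$ a face, and $0<m<1$ would make $(h-m)/(1-m)$ a better witness.

## 3. THE INFORMATION LOSS OF A MAXIMUM ENTROPY MARKET

**THEOREM 3.1.** *Fix a market on a finite outcome space. The following hold uniformly over $T\ge1$ and $0<\alpha\le1$.*

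*(a) With $\Lambda=\log(1+T^\gamma/\alpha)$,*

$$\mathcal L_{\rm mean}(T,\alpha)\asymp\Lambda+T^\gamma\Lambda^{1-\gamma}.$$

*(b) If $r=1$, then $\mathcal L_{\rm full}(T,\alpha)\asymp\log(1+1/\alpha)$. If $r>1$, then with $\Lambda'=\log(1+\log(eT)/\alpha)$,*

$$\mathcal L_{\rm full}(T,\alpha)\asymp\Lambda'\log(e+T/\Lambda').$$

*The upper bound in (a) holds for $L_T$ on every sequence of states, beliefs and outcomes. All lower bounds hold for weakly solvent rules, in environments where $(u_t,v_t,Q_t)$ does not change with $t$.*

The proof occupies Sections 4–6. We first compute the exponent in two examples.

*Example 3.2 (Rankings).* Let $\mathcal X$ be the permutations of $n\ge3$ candidates, with a security $\mathbf 1[x(i)=j]$ for each $i,j$. Then $r=n/2$, so $\gamma=(n-2)/(2n-2)$.

For the lower bound, put $h(x)=\sum_i w(i,x(i))$. Here $w(i,i)=0$, $w(i,i\pm1)=1/2$ with indices modulo $n$, and $w=n$ otherwise. The $n$ cyclically adjacent transpositions have $h=1$. Their permutation matrices sum to $(n-2)I+P+P^{-1}$, where $P$ is the rotation $i\mapsto i+1$. Hence $P\in\operatorname{face}\{h\le1\}$. Every permutation with $h<n/2$ is a product of disjoint adjacent transpositions. The function $\mathbf 1[x(1)=2]-\mathbf 1[x(2)=1]$ vanishes on all of these, but not on $P$.

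For the upper bound, take a witness $(h,r)$, relabeled so that $h(\mathrm{id})=0$. Choose $f\in\mathcal F$ that vanishes on $\{h<r\}$ but not on $\operatorname{face}\{h\le1\}$. Both $h$ and $f$ are sums of arc weights, with loops of weight zero. Every directed cycle has nonnegative $h$-weight.

Let $G$ consist of the arcs lying on a directed cycle of $h$-weight at most 1. The permutations using only loops and arcs of $G$ form a face containing $\{h\le1\}$. So some cycle $Z$ in $G$ has $f(Z)\ne0$.

Through each arc of $Z$, choose a cycle of $h$-weight at most 1. These cycles have $f$-weight zero. Their multiset union, with one copy of $Z$ removed, is balanced at every node. It therefore decomposes into cycles, whose $f$-weights sum to $-f(Z)$. One of them, $Z'$, has $f(Z')\neq0$. Thus $2r\le h(Z)+h(Z')\le n$. □

*Example 3.3 (Refunds).* Take two binary securities, and a fifth, void outcome in which each pays $a\in(0,1/2]$. The payoff vectors are the corners of the unit square and $(a,a)$. Then $r=1/(2a)$, so $\gamma=(1-2a)/(2-2a)$ takes every value in $[0,1/2)$.

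The function $h=(\phi_1+\phi_2)/(2a)$ is a witness with $b=1/(2a)$. Conversely, suppose $r>1$ and take a witness $(h,r)$, which vanishes at a corner. The set $\{h<r\}$ is collinear, and its subset $\{h\le1\}$ is not a face. So $\{h\le1\}$ contains neither neighboring corner, and consists of the zero corner and the void outcome. Both neighboring corners lie off this line and have $h\ge r$. Hence $1\ge h(a,a)\ge2ar$. □

## 4. PROPERTIES OF THE MAXIMUM ENTROPY PROJECTION

### 4.1. Pointwise Bounds

**LEMMA 4.1.** *Let $Q$ be a positive distribution, $p,p'\in\mathcal E$, $x\in\mathcal X$ and $0<\epsilon\le1$. Then*

1. $x\in\operatorname{face}\{\hat Q\ge c\,Q(x)\}$;
2. $\operatorname{face}\{p\ge\epsilon\}\subseteq\operatorname{span}\{p\ge c\epsilon^r\}$;
3. $|\log\hat Q(x)|\le K\log(e/Q(x))$;
4. $\|p-p'\|_1\le K\|\mathbf E_p\phi-\mathbf E_{p'}\phi\|$.

PROOF. (1) For each face $F$, fix $f_F\in\mathcal F$ that is zero on $F$ and at least 1 elsewhere. If $x\notin F=\operatorname{face}\{\hat Q\ge cQ(x)\}$, then

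$$Q(x)\le\mathbf E_Qf_F=\mathbf E_{\hat Q}f_F\le cQ(x)\,|\mathcal X|\max f_F.$$

This is false for small $c$.

(2) Put $h=\max\log(p/\nu)-\log(p/\nu)$. Then $K^{-1}e^{-h}\le p\le Ke^{-h}$ for some $K>1$. By Definition 2.1, $\operatorname{face}\{h\le a\}\subseteq\operatorname{span}\{h\le ra\}$ for every $a>0$. Take $a=\log(K/\epsilon)$.

(3) By parts 1 and 2, $x\in\operatorname{span}\{\hat Q\ge cQ(x)^r\}$. Apply (F2) to $\log(\hat Q/\nu)$.

(4) We use the sign-pattern argument familiar from weighted least squares [Stewart 1989]. For $f\in\mathcal F$, consider the closed cone of vectors $z$ that satisfy $zf\ge0$ and vanish where $f$ does. Every nonzero $z$ in it has $\sum zf>0$, so is not orthogonal to $\mathcal F$. By compactness, $\|z\|_1\le K(|\sum z|+\|\sum z\phi\|)$ on the cone. There are finitely many such cones, and $p'-p$ lies in the one for $f=\log(p'/p)$. □

**LEMMA 4.2.** *Suppose $r>1$. Let $R,R'$ be positive distributions with projections $p,p'$, and let $\epsilon=\min\{R(x),R'(x)\}$. Then*

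$$\left|\log\frac{p'(x)}{p(x)}\right|\le K\log\left(1+\frac{H(p,p')}{\epsilon^{r/2}}\right).$$

PROOF. Write $A=\log(p'/p)$ and $H=H(p,p')$. Let $c_1\le1$ be a constant for which Lemma 4.1(1) holds.

If $H^2>c_1\epsilon/4$, the logarithm on the right is at least $c\log(e/\epsilon)$, because $r>1$. Lemma 4.1(3) then suffices.

Otherwise, $p'\ge p/4$ on $S=\{p\ge c_1\epsilon\}$, and $x\in\operatorname{face}(S)$. The normalized geometric mean $\sqrt{pp'}/(1-H^2/2)$ belongs to $\mathcal E$ and is at least $c_1\epsilon/2$ on $S$. By Lemma 4.1(2), $x$ lies in the span of $W=\{\sqrt{pp'}\ge c\epsilon^r\}$. On $W$,

$$e^{|A|/4}-1\le2\sinh(|A|/4)=\frac{|\sqrt{p'}-\sqrt p|}{(pp')^{1/4}}\le\frac{KH}{\epsilon^{r/2}}.$$

Now apply (F2) to $A$. □

### 4.2. A Hölder Inequality

Let $Q_0,Q_1$ be positive distributions and $0<\pi<1$. Put $Q_s=(1-s)Q_0+sQ_1$ and $p_s=\hat Q_s$, and define

$$I=(1-\pi)\mathrm{KL}(Q_0\|Q_\pi)+\pi\mathrm{KL}(Q_1\|Q_\pi),$$

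$$\hat I=(1-\pi)\mathrm{KL}(p_0\|p_\pi)+\pi\mathrm{KL}(p_1\|p_\pi).$$

The quantity $I$ is what one outcome reveals about which of the two laws generated it. The quantity $\hat I$ is what the market pays for knowing that law in advance.

**THEOREM 4.3.** *For every $\tau\ge1$,*

$$\hat I\le K\tau^\gamma\,(I+\pi/\tau).\tag{2}$$

*If $Q_1\in\mathcal E$, then also*

$$\hat I\le K\log(e\tau)\,(I+\pi/\tau).\tag{3}$$

PROOF. Assume $Q_0\neq Q_1$. Write $Q=Q_\pi$, $\delta=|Q_1-Q_0|$, and $g(s)=\sum p_s\log(p_s/\nu)$. This is the convex conjugate of $C$ evaluated at $\mathbf E_{Q_s}\phi$. Hence

$$g'(s)=\sum(Q_1-Q_0)\log(p_s/\nu),\qquad\hat I=(1-\pi)g(0)+\pi g(1)-g(\pi).$$

*The case $r=1$.* Let $f_s=\partial_s\log p_s\in\mathcal F$. Then $g''(s)=\sum(Q_1-Q_0)f_s=\mathbf E_{p_s}f_s^2$. By Lemma 4.1(1, 2) and (F2), $|f_s(x)|\le K\sqrt{g''(s)/Q_s(x)}$. It follows that $g''(s)\le K\sum\delta^2/Q_s$. The last sum is the second derivative of $\sum Q_s\log Q_s$, whose Jensen gap at $\pi$ is $I$. So $\hat I\le KI$, which gives both claims.

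*Reduction when $r>1$.* Put $j=\sum\delta\log(1+\delta/Q)$. For $y\ge0$ we have $y\log y-y+1\ge c|y-1|\log(1+|y-1|)$. Apply this to $Q_0/Q$ and $Q_1/Q$, and use $(1+\pi y)(1+(1-\pi)y)\ge1+y$. This gives

$$I\ge c\,\pi(1-\pi)j.\tag{4}$$

For $0<a<1$, set $s=\pi(1-a)$ and $s'=s+a$. Then

$$\hat I=\pi(1-\pi)\int_0^1D_a\,da,\qquad D_a=g'(s')-g'(s)=\sum(Q_1-Q_0)\log\frac{p_{s'}}{p_s}.\tag{5}$$

The function $\epsilon=\min\{Q_s,Q_{s'}\}$ satisfies both $\epsilon\ge(1-a)Q$ and $\epsilon\ge Q-\delta$.

*Proof of (2).* We have $H^2(p_s,p_{s'})\le\mathrm{KL}(p_s\|p_{s'})+\mathrm{KL}(p_{s'}\|p_s)=aD_a\le D_a$. Apply Lemma 4.2 in (5) and keep the largest term. At some outcome,

$$D_a\le K\delta\log\left(1+\sqrt{D_a/\epsilon^r}\right).$$

With $z=D_a/\delta$ and $y=\delta/\epsilon^r$, this reads $z\le K\log(1+\sqrt{zy})$. If $y\le1$, then $z\le K^2y$. If $y>1$, then $z\le K\sqrt z+K\log(1+y)$. In either case,

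$$D_a\le K\delta\log(1+\delta/\epsilon^r).$$

Suppose $\delta\le Q/2$ at this outcome. Then $\epsilon\ge Q/2$, and $\log(1+y)\le Ky^{1/(2r-1)}$ gives

$$D_a\le K(\delta^2/Q)^{1-\gamma}\le Kj^{1-\gamma}.$$

Suppose instead that $\delta>Q/2$. Then $\delta\le3j$, and

$$\log(1+\delta/\epsilon^r)\le r\log\frac1{1-a}+r\log(1+\delta/Q)+(r-1)\log\frac1\delta.$$

Also $\delta\log(1/\delta)\le\delta^{1-\gamma}/\gamma$. Combining the cases and integrating,

$$\int_0^1D_a\,da\le K(j+j^{1-\gamma})\le K\tau^\gamma(j+1/\tau).$$

With (4) and (5), this proves (2).

*Proof of (3).* Now $Q_1=p_1$. Since $\max\{Q_0,Q_1\}\ge\max\{Q,\delta\}$, we have

$$\sum\frac{\delta^2}{\max\{Q_0,Q_1\}}\le2j.$$

In particular, $\delta\le2j+\sqrt{2jp_1}$ at each outcome. For $G=\{Q_0\le2p_1\}$, we also get $\sum_G\delta^2/p_1\le4j$ and $\sum_{\mathcal X\setminus G}\delta\le4j$.

We claim that $H^2(p_s,p_1)\le K_1j$ for all $s\in[0,1]$ and some constant $K_1$. Replace $Q_s$ by $p_1$ outside $G$. This removes mass at most $4j$. Restore that mass by adding a multiple of $p_1$, and call the result $R$. Then

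$$\|R-Q_s\|_1\le8j,\qquad\chi^2(R\|p_1)\le\sum_G\delta^2/p_1\le4j.$$

By (1), $H^2(\hat R,p_1)\le4j$. By Lemma 4.1(4), $H^2(\hat R,p_s)\le Kj$. The triangle inequality proves the claim.

We now bound each term of $D_a$. Where $p_1\ge4K_1j$, the claim gives $|\log(p_{s'}/p_s)|\le K\sqrt{j/p_1}$, while $\delta\le K\sqrt{jp_1}$. Such a term is at most $Kj$. Elsewhere $\delta\le Kj$, and Lemma 4.1(3) bounds the term by

$$K\delta\left[\log\frac1{1-a}+\log(1+\delta/Q)+\log\frac e\delta\right].$$

Since $\delta\log(e/\delta)\le\delta\log(e\tau)+1/\tau$, we obtain $\int_0^1D_a\,da\le K\log(e\tau)(j+1/\tau)$. Now use (4) and (5). □

## 5. OPTIMAL TRADING RULES

We use the potential $\log(e^{\eta B}-1)$, as in the aggregating algorithm with two experts [Vovk 1998]. The next lemma allows the potential to fall short by $1/\tau$ in each round while the budget stays positive.

**LEMMA 5.1.** *Fix a positive distribution $Q_1$, and $\eta,\tau>0$ such that $\eta\hat I\le I+\pi/\tau$ for all $Q_0$ and $\pi$. For every $u\in\mathcal E$ and $0<w<1$, there is $q\in\mathcal E$ with $q^\eta>(1-w)u^\eta$ and*

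$$\mathbf E_{Q_1}\log\frac{q^\eta-(1-w)u^\eta}{\hat Q_1^{\,\eta}}\ge\log w-\frac1\tau.$$

PROOF. The share vectors satisfying $q^\eta>(1-w)u^\eta$ form a nonempty, bounded, open, convex set $\Theta$. The left side tends to $-\infty$ at its boundary. Let $q$ maximize the left side, with value $V$.

Define $\kappa=1-(1-w)(u/q)^\eta\in(0,1)$. The first-order condition is

$$\mathbf E_{Q_1}\big[(\phi-\mathbf E_q\phi)/\kappa\big]=0.$$

Choose $\pi\in(0,1)$ so that $Q=\pi Q_1/\kappa$ is a distribution. Then $\hat Q=q$, and $Q=(1-\pi)Q_0+\pi Q_1$ with $Q_0=(1-\kappa)Q/(1-\pi)$. Since $\kappa=\pi Q_1/Q$, identity (1) gives

$$V-\log w=\log\frac\pi w+\mathrm{KL}(Q_1\|Q)-\eta\,\mathrm{KL}(\hat Q_1\|q).$$

Next, $(1-\pi)Q_0/Q=(1-w)(u/q)^\eta$. Take logarithms and then expectations under $Q_0$. Using $\mathbf E_{Q_0}\log(u/q)\le\mathrm{KL}(\hat Q_0\|q)$, we get

$$0\ge\log\frac{1-\pi}{1-w}+\mathrm{KL}(Q_0\|Q)-\eta\,\mathrm{KL}(\hat Q_0\|q).$$

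Add the last two displays with weights $\pi$ and $1-\pi$. The logarithmic terms form a binary relative entropy, which is nonnegative. So $\pi(V-\log w)\ge I-\eta\hat I\ge-\pi/\tau$. □

PROOF OF THE UPPER BOUNDS IN THEOREM 3.1. For (a), take $1/\eta=K\tau^\gamma$ from (2), so that Lemma 5.1 applies to every $Q_1$. Given $u,v\in\mathcal E$ and $w$, define on $\Theta$

$$\Phi_x(\theta)=\log\frac{q(x)^\eta-(1-w)u(x)^\eta}{v(x)^\eta},$$

where $q$ is the state with share vector $\theta$. These functions are concave and bounded above.

By (1), $\mathbf E_{Q_1}\log v\le\mathbf E_{Q_1}\log\hat Q_1$. So the lemma gives $\sup_\theta\mathbf E_{Q_1}\Phi_x(\theta)\ge\log w-1/\tau$ for all positive $Q_1$. The supremum is a finite convex function of $Q_1$, so the bound extends to the boundary of the simplex. The minimax theorem then gives

$$\max_\theta\min_x\Phi_x(\theta)\ge\log w-1/\tau.$$

The maximum is attained because $\min_x\Phi_x$ tends to $-\infty$ at the boundary of $\Theta$.

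In round $t$, the rule plays a maximizer for $u=u_t$, $v=v_t$ and $w=1-e^{-\eta B_{t-1}}$. Then $W_t=e^{\eta B_t}-1$ stays positive, so the rule is solvent. Moreover,

$$\log W_t\ge\log W_{t-1}+\eta\log\frac{v_t(x_t)}{u_t(x_t)}-\frac1\tau.\tag{6}$$

Sum over $t$ and use $\log W_T\le\eta B_T$. This gives

$$L_T\le\frac1\eta\left[\frac T\tau-\log(1-e^{-\eta\alpha})\right]\le\frac1\eta\left[\frac T\tau+\log\left(1+\frac1{\eta\alpha}\right)\right].\tag{7}$$

With $\tau=\max\{1,T/\Lambda\}\le2T$, the bracket is at most $K\Lambda$. This proves (a), and also (b) when $r=1$.

For (b) with $r>1$, take $1/\eta=K\log(e\tau)$ from (3). Play the state given by Lemma 5.1 with $Q_1=v_t$. The rule is solvent on every sequence. For a fully informed trader, (6) holds in conditional expectation, so (7) bounds $\mathbf EL_T$. Take $\tau=\max\{1,T/\Lambda'\}$. □

## 6. LOWER BOUNDS

### 6.1. Telling a Trader from an Impostor

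We compare two environments with the same state $u$ and belief $v$ in every round. Under $\mathbf P_0$, outcomes are independent with law $Q_0$, where $\hat Q_0=u$. Under $\mathbf P_1$, they have law $Q_1$, where $\hat Q_1=v$. Weak solvency and (1) give

$$\sum_{t\le T}\mathbf E_0\,\mathrm{KL}(u\|q_t)\le\alpha.\tag{8}$$

**LEMMA 6.1.** *Suppose $\mathrm{KL}(u\|q)+\mathrm{KL}(v\|q)\ge\sigma$ for all $q\in\mathcal E$. Suppose also that, for some $\lambda\ge4\log2$,*

$$T\,\mathrm{KL}(Q_1\|Q_0)\le\lambda/4\quad\text{and}\quad T\sigma\ge2\alpha e^\lambda.$$

*Then every weakly solvent rule has $\mathbf E_1L_T\ge T\sigma/4$.*

PROOF. Choose a round $J$ uniformly at random, and let $A$ be the event $\mathrm{KL}(u\|q_J)\ge\sigma/2$. By (8), $\mathbf P_0(A)\le e^{-\lambda}$. Data processing gives

$$\lambda\,\mathbf P_1(A)\le T\,\mathrm{KL}(Q_1\|Q_0)+\log2\le\lambda/2.$$

Outside $A$, we have $\mathrm{KL}(v\|q_J)\ge\sigma/2$. □

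**LEMMA 6.2.** *Suppose $r>1$. For every sufficiently small $\epsilon>0$ there are pairs $(Q_0,Q_1)$ of the following two kinds, with $\sigma$ as in Lemma 6.1.*

*(a) $\chi^2(Q_1\|Q_0)\le K\epsilon^{2r-1}$ and $\sigma=c\epsilon^r$.*

*(b) $Q_1\in\mathcal E$, $\chi^2(Q_1\|Q_0)\le K\epsilon$ and $\sigma=c\epsilon\log(1/\epsilon)$.*

PROOF. Take a witness $(h,r)$, and put $S=\{h\le1\}$ and $F=\operatorname{face}(S)$. Choose $y\in F$ and $f\in\mathcal F$ with $f(y)=1$ and $f=0$ on $\{h<r\}$. Choose an outcome $o$ with $h(o)=0$.

The distribution $p\propto\nu\epsilon^h$ lies in $\mathcal E$. It satisfies $p\ge c\epsilon$ on $S$ and $p\le K\epsilon^r$ on $\{f\ne0\}$.

Remove mass $c\epsilon$ uniformly from $S$, for a small enough $c$, and redistribute it over $F$ as in (F1). We obtain a positive distribution $R$ with

$$\hat R=p,\qquad\|R-p\|_1\le K\epsilon,\qquad R\ge c_2\epsilon\ \text{ on }F.$$

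For $|\xi|<c_2\epsilon$, let $R_\xi$ be $R$ with mass $\xi$ moved from $o$ to $y$. Then $\mathbf E_{R_\xi}f=\mathbf E_pf+\xi$.

(a) Take $Q_0=R$ and $Q_1=R_{\epsilon^r}$. The bound on $\chi^2$ is immediate. Here $u=p$ and $\mathbf E_vf-\mathbf E_uf=\epsilon^r$. So some outcome with $f\ne0$ has $|v-u|\ge c\epsilon^r$, and there $u\le K\epsilon^r$. Thus $H^2(u,v)\ge c\epsilon^r$. Finally, $\mathrm{KL}(u\|q)+\mathrm{KL}(v\|q)\ge H^2(u,v)/2$.

(b) Put $\xi=c_2\epsilon/4$, and take

$$Q_1=v=\hat R_\xi,\qquad Q_0=\tfrac12(v+R_{-3\xi}).$$

Lemma 4.1(4) gives $\|v-p\|_1\le K\epsilon$, so $\|Q_1-Q_0\|_1\le K\epsilon$. Also $|Q_1-Q_0|\le Q_0$ pointwise, so $\chi^2(Q_1\|Q_0)\le K\epsilon$.

We have $u=\hat R_{-\xi}$, so $(u+v)/2$ has the same expected payoffs as $p$. For $q\in\mathcal E$, therefore,

$$\mathrm{KL}(u\|q)+\mathrm{KL}(v\|q)=\mathrm{KL}(u\|p)+\mathrm{KL}(v\|p)+2\,\mathrm{KL}(p\|q)\ge\mathrm{KL}(v\|p).$$

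Since $\mathbf E_vf\ge\xi-K\epsilon^r$, the event $\{f\ne0\}$ has probability at least $c\epsilon$ under $v$. It has probability at most $K\epsilon^r$ under $p$. Hence $\mathrm{KL}(v\|p)\ge c\epsilon\log(1/\epsilon)$. □

PROOF OF THE LOWER BOUNDS IN THEOREM 3.1. We first show that a fully informed trader forces loss $c\log(1+1/\alpha)$ in every market.

Fix a nonconstant $f\in\mathcal F$, and let $F$ be the set where it is largest. Take $Q_0=u\propto\nu e^{mf}$ and $Q_1=v\propto\nu e^{-mf}$. The average first move $\bar q=\mathbf Eq_1$ is the same in both environments. By (8) and convexity, $\mathrm{KL}(u\|\bar q)\le\alpha$ and $\mathbf E_1L_T\ge\mathrm{KL}(v\|\bar q)$.

As $m\to\infty$, we have $u(F)\to1$ and $v(F)\to0$. Therefore $\liminf\bar q(F)\ge e^{-\alpha}$, and

$$\liminf\mathbf E_1L_T\ge-\log(1-e^{-\alpha})\ge\tfrac12\log(1+1/\alpha).$$

This settles $r=1$.

Now let $r>1$, and let $M$ be a large constant. Put $\lambda=\Lambda$ in case (a) and $\lambda=\Lambda'$ in case (b).

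Suppose $T\le M\lambda$. Then $\lambda\le\log(1+1/\alpha)+\log\log(eM\lambda)$ in case (b), and $\lambda\le\log(1+1/\alpha)+\gamma\log(M\lambda)$ in case (a). So $\lambda\le K\log(1+1/\alpha)$. The claimed bound is $O(\lambda)$, and the previous argument suffices.

Suppose $T>M\lambda$. By taking $M$ large, we make $T$, $\lambda$ and $T/\lambda$ as large as we wish, uniformly in $\alpha$. In Lemma 6.2, choose $\epsilon^{2r-1}=c_3\lambda/T$ in case (a) and $\epsilon=c_3\lambda/T$ in case (b). Here $c_3\le1$ is small enough that $T\,\mathrm{KL}(Q_1\|Q_0)\le\lambda/4$. Then

$$\text{(a)}\quad T\sigma\ge cT^\gamma\lambda^{1-\gamma},\qquad\qquad\text{(b)}\quad T\sigma\ge c\lambda\log(T/\lambda).$$

It remains to check that $T\sigma\ge2\alpha e^\lambda$. In (a), the right side is at most $4T^\gamma$, and $\lambda$ is large. In (b), it is at most $4\log(eT)=4\log(eT/\lambda)+4\log\lambda$, and both $\lambda$ and $T/\lambda$ are large. Lemma 6.1 completes the proof. □

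### 6.2. Traders Who Never Outgrow Their Budgets

**COROLLARY 6.3.** *Suppose $r>1$. There is an infinite environment with a mean-informed trader such that:*

1. *without a budget limit, her expected profit in $T$ rounds is $\Omega(T^\gamma/\log^2T)$;*
2. *under every solvent rule, almost surely, her budget converges to a finite limit and the fraction of rounds with $q_t=v_t$ tends to zero.*

PROOF. In round $t$, use Lemma 6.2(a) with $\epsilon_t^{2r-1}=1/((t+t_0)\log^2(t+t_0))$, for a large constant $t_0$. Both divergences between $u_t$ and $v_t$ are at least $c\epsilon_t^r$. Summing gives part 1.

The $\chi^2$-divergences are summable. So the likelihood ratios are bounded in $L^2(\mathbf P_0)$, and $\mathbf P_1\ll\mathbf P_0$.

Under $\mathbf P_0$, the process $B_t+\sum_{i\le t}\mathrm{KL}(u_i\|q_i)$ is a nonnegative martingale. Both summands are nonnegative and the second is increasing, so both converge almost surely. The same then holds under $\mathbf P_1$. Each round $t\le T$ with $q_t=v_t$ adds at least $c\epsilon_T^r$ to the convergent series. There are therefore $O(\epsilon_T^{-r})=o(T)$ such rounds. □

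This is consistent with Theorem 5.5 of Abernethy et al. [2014]. It shows that the long-run conclusion they suggest does not extend to all mean-informed traders. By the remark in Section 2.2, in ranking markets it fails even for Bayesians with correct priors.

## 7. PARLAY MARKETS

Let $\mathcal X=\{0,1\}^n$. A *parlay* on a set of legs $J$ pays $x^J=\prod_{i\in J}x_i$. Pairwise exponential families have been proposed as compact parlay markets [Rana et al. 2026]. One might hope to lower their exponent by changing the base measure or adding securities. The next theorem limits every such attempt.

**THEOREM 7.1.** *Let $2\le\ell<n$. Suppose $\mathcal F$ contains all parlays with at most $\ell$ legs, and possibly other securities. Then either the market is complete, with $2^n-1$ independent securities, or*

$$\gamma\ge\frac12-\frac1{2^\ell}.$$

*Some incomplete market of this kind has $\gamma\le\frac12-\frac1{2^{\ell+1}-2}$.*

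PROOF. Call a vector orthogonal to $\mathcal F$ a *dependency*. If the market is incomplete, there is a minimal face $X$ that supports a nonzero dependency. Let $D$ be the space of dependencies supported on $X$, and let $k=\dim D$. The restrictions to $X$ of functions in $\mathcal F$ are exactly the vectors orthogonal to $D$.

Let $z\in D$ be nonzero. A nonnegative function in $\mathcal F$ that vanishes on $\{z>0\}$ must also vanish on $\{z<0\}$, and conversely. By minimality of $X$,

$$\operatorname{face}\{z>0\}=\operatorname{face}\{z<0\}=X.\tag{9}$$

*Dividing $X$ into blocks.* We use the linear-algebra proof of the Sauer–Shelah lemma. Fix a nonzero $z\in D$, and a minimal set $J$ with $\sum_xz(x)x^J\neq0$. Then $|J|>\ell$. The indicator of any pattern on $J$ equals $\pm x^J$ plus monomials on proper subsets of $J$. So every pattern on $J$ occurs in $X$.

Any $\ell$ coordinates of $J$ thus divide $X$ into $2^\ell$ nonempty blocks, and each block indicator is the restriction of a nonnegative function in $\mathcal F$. Every vector in $D$ sums to zero on each block. Removing a block from $X$ leaves a smaller face, so no nonzero vector in $D$ vanishes on a block. It follows that each block has at least $k+1$ outcomes.

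Let $Y$ be the union of the two blocks on which $z$ has the least $\ell_1$ mass. Then $|Y|\ge2k+2$, and

$$\rho=\min_{0\ne z'\in D}\frac{\sum_Y|z'|}{\sum_X|z'|}\in(0,2^{1-\ell}].$$

From now on, let $z$ attain this minimum.

*Constructing a witness.* We claim that, for some $\psi:X\to[0,1]$ supported on $Y$, the function

$$h=\mathbf 1_{\{z>0\}}+\psi/\rho$$

is orthogonal to $D$. Otherwise, separation gives $z'\in D$ with $\sum hz'>0$ for every such $\psi$. But for $\psi=\mathbf 1_{Y\cap\{z'<0\}}$,

$$\sum hz'\le\frac12\sum_X|z'|-\frac1{2\rho}\sum_Y|z'|\le0.$$

This proves the claim.

Since $z$ attains $\rho$, the equation $\sum hz=0$ forces $\psi=0$ on $Y\cap\{z>0\}$ and $\psi=1$ on $Y\cap\{z<0\}$. Put $h'=1+\mathbf 1_Y/\rho-h$. Both $h$ and $h'$ are nonnegative restrictions of functions in $\mathcal F$. Moreover, $h=1$ on $\{z>0\}$ and $h'=1$ on $\{z<0\}$.

On $Y$ we have $h+h'=1+1/\rho$. So one of the two functions, say $h$, is at least $b=(1+1/\rho)/2$ on a set $W$ of $k+1$ outcomes. Since $\dim D=k$, some $f\in\mathcal F$ has a nonzero restriction to $X$ that is supported on $W$.

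Extend $h$ to $\mathcal X$ within $\mathcal F$. By adding a large multiple of a nonnegative function with zero set $X$, we make $h>b$ outside $X$. Then $f$ vanishes on $\{h<b\}$, while $\operatorname{face}\{h\le1\}\supseteq X$ by (9). Hence

$$r\ge b\ge2^{\ell-2}+\tfrac12.$$

The first assertion follows from $\gamma=\frac12-\frac1{4r-2}$.

*An incomplete market.* Let $Z_+$ and $Z_-$ be the two parity classes of an $(\ell+1)$-dimensional subcube. Let $\mathcal F$ consist of all functions with equal sums on $Z_+$ and $Z_-$. It contains every parlay with at most $\ell$ legs.

Take a witness $(h,b)$ with $b>1$, and put $S=\{h\le1\}$. Any set containing neither parity class is a face, so we may assume $Z_+\subseteq S$. Then $S\cup Z_-$ is a face. So some $f\in\mathcal F$ vanishes on $\{h<b\}$ but not on $Z_-$. Its sum over $Z_-$ is zero, so it is nonzero at two points of $Z_-$. Therefore

$$2b\le\sum_{Z_-}h=\sum_{Z_+}h\le2^\ell,$$

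and $r\le2^{\ell-1}$. □

## 8. CONCLUSIONS

On a finite outcome space, a single geometric index determines the worst-case rate at which budget limits discard information. The complete logarithmic market scoring rule loses a bounded amount. With mean-informed traders, every incomplete market that lists all parlays with up to two legs loses $\Omega(T^{1/4}(\log T)^{3/4})$.

The constants depend on the market, and the hard instances use prices that approach the boundary of the payoff polytope as $T$ grows. We have not treated infinite outcome spaces. Our rules solve convex programs with one constraint per outcome, so they need not be efficient in combinatorial markets. We also leave open the smallest exponent of an incomplete market that lists all parlays with up to two legs. By Theorem 7.1, it lies between $1/4$ and $1/3$.

## REFERENCES

- J. Abernethy, S. Kutty, S. Lahaie, and R. Sami. 2014. Maximum entropy prediction markets. Manuscript; theorem numbers refer to this version. See also: Information aggregation in exponential family markets, *EC*, arXiv:1402.5458.
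- N. Devanur, M. Dudík, Z. Huang, and D. Pennock. 2015. Budget constraints in prediction markets. *UAI*. arXiv:1510.02045.
- T. van Erven, M. Reid, and R. Williamson. 2012. Mixability is Bayes risk curvature relative to log loss. *JMLR* 13.
- E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. 2008. Regret to the best vs. regret to the average. *Machine Learning* 72.
- L. Fortnow and R. Sami. 2012. Multi-outcome and multidimensional market scoring rules. Preprint.
- E. Hazan, T. Koren, and K. Levy. 2014. Logistic regression: Tight bounds for stochastic and online optimization. *COLT*.
- M. Kapralov and R. Panigrahy. 2011. Prediction strategies without loss. *NIPS*. arXiv:1008.3672.
- W. Koolen, P. Grünwald, and T. van Erven. 2016. Combining adversarial guarantees and stochastic fast rates in online learning. *NIPS*.
- A. Marsden, J. Duchi, and G. Valiant. 2021. On misspecification in prediction problems and robustness via improper learning. arXiv:2101.05234.
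- R. Rana, V. Nadkarni, N. Moshrefi, and P. Viswanath. 2026. ParlayMarket: Automated market making for parlay-style joint contracts. arXiv:2603.22596.
- P. Resnick and R. Sami. 2007. The influence limiter: Provably manipulation-resistant recommender systems. *RecSys*.
- P. Resnick and R. Sami. 2008. The information cost of manipulation-resistance in recommender systems. *RecSys*.
- G. W. Stewart. 1989. On scaled projections and pseudoinverses. *Linear Algebra and its Applications* 112.
- D. Straszak and N. Vishnoi. 2019. Maximum entropy distributions: Bit complexity and stability. *COLT*. arXiv:1711.02036.
- V. Vovk. 1998. A game of prediction with expert advice. *Journal of Computer and System Sciences* 56.
- M. Wainwright and M. Jordan. 2008. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning* 1.
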